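# Sharp thresholds for the convergence of the generalized primal affine scaling iterates

Claude

*Autonomous unpublished manuscript*

We determine when the iterates of the generalized primal affine scaling algorithm of Cunha, Pinto, Oliveira and da Cruz Neto converge. The algorithm uses the metric $X^{-r}$, $r\ge1$, and an exact line search on a bounded interval. We keep the hypotheses of its weak convergence theorem (convexity, full rank, an interior point, nondegeneracy and a bounded level set) and let the gradient be $\nu$-Hölder on bounded sets, $0<\nu\le1$. The iterates converge on all such problems if and only if $r<2$ and $\nu>1/3$. They converge on all those with a strictly complementary solution if and only if
$$\nu>\max\Big\{\frac13,\ \frac{r-1}{r+1},\ r-2\Big\}.$$
In every remaining case, a copy of any prescribed Euclidean continuum can be the set of accumulation points.

*Keywords:* Interior Point Algorithms; Affine Scaling Algorithms; Convergence of Iterates; Convex Interpolation

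## 1 Introduction

This paper concerns the generalized primal affine scaling algorithm (GPAS) of [1] for linearly constrained convex programming. Its direction depends on a parameter $r\ge1$. It is the multiplicative direction [2,3] for $r=1$ and the affine scaling direction [4,5] for $r=2$. The main primal result of [1] is *weak convergence*: on nondegenerate problems with a bounded level set, the iterates are bounded, their successive differences tend to zero and their accumulation points are optimal. We ask how far this can be improved to convergence of the whole sequence. The dependence of the algorithm on $r$ is one of the research topics proposed in [1].

For the same directions with other step rules, Tseng, Bomze and Schachinger [6] obtained convergence results for the iterates when the objective is quadratic. For convex objectives with Lipschitz gradient, the Hessian barrier algorithm of [7] approaches the solution set. In continuous time, Bregman distances give convergence of related trajectories when $1\le r<2$; see [8,9]. For $r\ge2$ these distances are infinite at boundary solutions. Bounds on objective values that overcome this difficulty for logarithmic barrier mirror descent are given in [10].

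On the negative side, Gilbert, Gonzaga and Karas [11] constructed nonconvergent central paths. Bolte and Pauwels [12] showed that steepest descent with an unrestricted exact line search may fail to converge, and that Hessian Riemannian flows may fail for a specially built metric. These examples do not settle the question for GPAS, whose metric is prescribed and whose search interval is bounded.

We give a complete answer for objectives with a $\nu$-Hölder gradient, under the assumptions of [1]. Convergence is guaranteed exactly when $r<2$ and $\nu>1/3$. For problems with a strictly complementary solution, it is guaranteed exactly when $\nu$ exceeds
$$\nu^*(r)=\max\Big\{\frac13,\ \frac{r-1}{r+1},\ r-2\Big\}.\tag{1}$$
Each term has its own cause. At $\nu=1/3$ the iterates can rotate around the solution set for long enough to drift along it. At $\nu=(r-1)/(r+1)$, $r>2$, the decrease supplied by a slowly vanishing variable sustains this rotation for smoother objectives. At $\nu=r-2$ such a variable produces the drift by itself.

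Section 2 recalls the algorithm and proves the convergence results. Section 3 constructs the counterexamples. Section 4 combines them into the main theorem, and Section 5 lists some open questions.

## 2 Convergent Iterates

### 2.1 *Introduction*

Let $f:\mathbb R^n\to\mathbb R$ be convex and differentiable, let $A$ be an $m\times n$ matrix, and consider
$$\text{(P)}\qquad \text{minimize } f(x)\quad\text{subject to } Ax=b,\ x\ge0 .$$
We allow $m=0$; a dummy variable fixed at $1$ converts such a problem into one with $m=1$. With $X=\operatorname{diag}(x)$, put
$$s(x)=\nabla f(x)-A^T(AX^rA^T)^{-1}AX^r\nabla f(x).$$

**Algorithm GPAS:** Fix $r\ge1$, $\beta>0$, $\delta\in(0,1)$ and a feasible $x^0>0$. For $k=0,1,\dots$, compute
$$
\begin{aligned}
&s^k=s(x^k),\qquad d^k=X_k^rs^k,\\
&\mu_k=\max\{0,\max_i d_i^k/x_i^k\},\qquad \alpha_k=\delta/(\beta+\mu_k),\\
&t_k\in\arg\min_{t\in[0,\alpha_k]}f(x^k-td^k),\qquad x^{k+1}=x^k-t_kd^k .
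\end{aligned}
$$

The hypotheses of [1] are in force throughout.

**Assumption 1:** $A$ has rank $m$.

**Assumption 2:** (P) has a positive feasible point.

**Assumption 3:** (P) is nondegenerate, that is, $AX$ has rank $m$ at every feasible $x$.

**Assumption 4:** The set of feasible $x$ with $f(x)\le f(x^0)$ is bounded.

**Theorem 2.1** ([1, Theorem 2.12]) *Under Assumptions 1–4, $\{x^k\}$ is bounded, $x^{k+1}-x^k\to0$, and every accumulation point of $\{x^k\}$ solves* (P).

We write $f\in C^{1,\nu}$, $0<\nu\le1$, if $\nabla f$ is $\nu$-Hölder on bounded sets. A solution $x^*$ is *strictly complementary* if $x^*+s(x^*)>0$. Let $S$ be the solution set and $f^*$ the optimal value, and set
$$\Delta_k=f(x^k)-f^*,\qquad G_k=\|X_k^{r/2}s^k\|,\qquad T_k=1+\sum_{j<k}t_j,\qquad p=1+\frac1\nu .$$
The letters $c$ and $C$ denote positive constants independent of the iteration indices.

If some $\Delta_k$ vanishes, then $d^k=0$ and the sequence is eventually constant. So we suppose in this section that $\Delta_k>0$ for all $k$. By Assumption 3, $s(\cdot)$ is continuous on the feasible set, so $\{s^k\}$ is bounded. Hence
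$$c\le\alpha_k\le\delta/\beta,\qquad x^{k+1}\ge(1-\delta)x^k,\qquad \|d^k\|\le CG_k .\tag{2}$$
Since $\nabla f(x^k)-s^k$ is orthogonal to $\ker A$ and $f$ is convex,
$$\nabla f(x^k)^Td^k=G_k^2,\qquad (s^k)^T(x^k-x^*)\ge\Delta_k\quad(x^*\in S).\tag{3}$$

### 2.2 *Convergence for $r<2$*

The first lemma controls the discretization error.

**Lemma 2.2** *Let $f\in C^{1,\nu}$. Then:*

(a) $G_k^p\le C(\Delta_k-\Delta_{k+1})$;

(b) *if $\varepsilon,\theta>0$ and $\theta(p-2)<2$, then $\sum_k\max\{0,G_k^2-\varepsilon\Delta_k^\theta\}<\infty$.*

*Proof* By (2) and (3), for $0\le t\le\alpha_k$,
$$f(x^k-td^k)\le f(x^k)-tG_k^2+C(tG_k)^{1+\nu}.$$
Take $t=\eta G_k^{p-2}$ with a small constant $\eta>0$. This step is admissible because $G_k$ is bounded and $p\ge2$. It decreases $f$ by at least $(\eta-C\eta^{1+\nu})G_k^p$, which proves (a).

If $G_k^2>\varepsilon\Delta_k^\theta$, then (a) gives
$$G_k^2=G_k^pG_k^{2-p}\le C(\Delta_k-\Delta_{k+1})\Delta_k^{-\theta(p-2)/2}\le C\int_{\Delta_{k+1}}^{\Delta_k}\tau^{-\theta(p-2)/2}\,d\tau .$$
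The integrand is integrable at zero, so (b) follows. □

We use the Bregman distance of the metric, as is done for trajectories in [8,9]. For $a>0$, and also for $a=0$ when $r<2$, let
$$D_a(\xi)=\int_a^\xi(\tau-a)\tau^{-r}\,d\tau\qquad(\xi>0).$$
Then $D_a\ge0$, and $D_a(\xi_k)\to0$ if and only if $\xi_k\to a$. Moreover $D_a''(\xi)\le ra\xi^{-r-1}$. Taylor's formula and (2) therefore give
$$D_a(x_i^{k+1})\le D_a(x_i^k)-t_ks_i^k(x_i^k-a)+C\frac{a}{x_i^k}\,t_kG_k^2 .\tag{4}$$

**Proposition 2.3** *If $1\le r<2$ and $f\in C^{1,\nu}$ with $\nu>1/3$, then $\{x^k\}$ converges.*

*Proof* Let $x^*\in S$ be an accumulation point and put $V_k=\sum_iD_{x_i^*}(x_i^k)$. Then $\liminf V_k=0$. Choose $\eta>0$ such that $V_k\le\eta$ implies $x^k\ge x^*/2$. For such $k$, (3) and (4) yield
$$V_{k+1}\le V_k+e_k,\qquad e_k:=t_k\max\{0,CG_k^2-\Delta_k\}.$$
Since $p<4$, Lemma 2.2(b) with $\theta=1$ shows that $\sum e_k<\infty$. Given $0<\eta'\le\eta$, choose $j$ with $V_j+\sum_{k\ge j}e_k\le\eta'$. By induction, $V_k\le\eta'$ for all $k\ge j$. Thus $V_k\to0$. □

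### 2.3 *Convergence for $r\ge2$ under Strict Complementarity*

Let $r\ge2$ and $\psi(\xi)=\xi^{1-r}/(r-1)$. Taylor's formula and (2) give
$$0\le\psi(x_i^{k+1})-\psi(x_i^k)-t_ks_i^k\le Ct_k(x_i^k)^{r-1}(s_i^k)^2 .\tag{5}$$
Since the steps are bounded, comparison with an integral gives
$$\sum_kt_kT_k^{-1-\varepsilon}<\infty\qquad(\varepsilon>0).\tag{6}$$

We first need a rate for the objective values. The iterates are not yet known to stay near one face, so we let the reference solution vary with $k$.

**Lemma 2.4** *If $r\ge2$ and $f\in C^{1,\nu}$ with $\nu>1/3$, then*
$$\Delta_k\le C(1+\log T_k)\,T_k^{-1/(r-1)}.$$

*Proof* Put $W_k=\min_{z\in S}\sum_iz_i\psi(x_i^k)\ge0$. Along any subsequence with $x^k\to x^*\in S$, the choice $z=x^*$ shows that $W_k$ stays bounded. By Theorem 2.1, the whole sequence $\{W_k\}$ is bounded.

Let $z^k$ attain the minimum. Then $z_i^k/x_i^k\le(r-1)W_k(x_i^k)^{r-2}\le C$. Using $z^k$ as a candidate for $W_{k+1}$, we obtain from (5) and (3)
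$$W_{k+1}-W_k\le t_k(z^k)^Ts^k+Ct_kG_k^2\le t_k\big((x^k)^Ts^k-\Delta_k+CG_k^2\big).$$
Summing, and applying Lemma 2.2(b) with $\theta=1$, we get
$$\frac12\sum_{j<k}t_j\Delta_j\le C+\sum_{j<k}t_j(x^j)^Ts^j .\tag{7}$$

As $\tau^{1-r}$ is decreasing, for either sign of $s_i^j$ we have
$$t_jx_i^js_i^j=(x_i^j)^{1-r}(x_i^j-x_i^{j+1})\le\int_{x_i^{j+1}}^{x_i^j}\tau^{1-r}\,d\tau .$$
These integrals telescope. By (5), $\psi(x_i^k)\le CT_k$, that is, $x_i^k\ge cT_k^{-1/(r-1)}$. So the right side of (7) is at most $C(1+\log T_k)T_k^{(r-2)/(r-1)}$. Finally, monotonicity gives $T_k\Delta_k\le\Delta_0+\sum_{j<k}t_j\Delta_j$. □

**Proposition 2.5** *Let $r\ge2$ and $f\in C^{1,\nu}$ with $\nu>\nu^*(r)$. If* (P) *has a strictly complementary solution, then $\{x^k\}$ converges.*

*Proof* The inequality $\nu>(r-1)/(r+1)$ is equivalent to $(r-1)(p-2)<2$. Choose $\theta>r-1$ with $\theta(p-2)<2$. Lemma 2.4 and (6) give $\sum t_k\Delta_k^\theta<\infty$. By Lemma 2.2(b),
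$$\sum_kt_kG_k^2<\infty .\tag{8}$$

Let $\bar x$ be strictly complementary, with optimality conditions $\nabla f(\bar x)=A^T\bar y+\bar s$, $\bar s\ge0$, $\bar s^T\bar x=0$. Let $N=\{i:\bar s_i>0\}$ and let $B$ be its complement. The function
$$h(x)=f(x)-f(\bar x)-\nabla f(\bar x)^T(x-\bar x)$$
is nonnegative on $\mathbb R^n$. For feasible $x$,
$$
\begin{aligned}
f(x)-f^*&=h(x)+\bar s^Tx,\\
s(x)-\bar s&=\nabla h(x)-A^T(AX^rA^T)^{-1}AX^r\big(\nabla h(x)+\bar s\big).
\end{aligned}\tag{9}
$$
Thus every $x\in S$ satisfies $x_N=0$ and $h(x)=0$, hence $\nabla h(x)=0$ and $s(x)=\bar s$. In particular $\bar x_B>0$, $x_N^k\to0$ and $s^k\to\bar s$.

The lower bound in (5) now gives $\psi(x_i^k)\ge cT_k$ for $i\in N$. Since $1+\nu>r-1$, it follows from (6) that
$$\sum_kt_k\|x_N^k\|^{1+\nu}<\infty .\tag{10}$$

The argument of Lemma 2.2(a), applied to $h\ge0$ along $-\nabla h(x^k)$, gives $\|\nabla h(x^k)\|^p\le Ch(x^k)$. By (9) and Assumption 3,
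$$\|s^k-\bar s\|\le Ch(x^k)^{1/p}+C\|x_N^k\|^r.$$
Young's inequality with the conjugate exponents $p$ and $1+\nu$ yields
$$(s_N^k)^Tx_N^k\le\bar s^Tx^k+h(x^k)+C\|x_N^k\|^{1+\nu}=\Delta_k+C\|x_N^k\|^{1+\nu}.$$
Together with (3), this shows that
$$(s_B^k)^T(x_B^k-x_B^*)\ge-C\|x_N^k\|^{1+\nu}\qquad(x^*\in S).\tag{11}$$

Take any $x^*\in S$ with $x_B^*>0$, and put $V_k=\sum_{i\in B}D_{x_i^*}(x_i^k)$. For fixed $a>0$ we have $D_a(\xi)\sim a\psi(\xi)$ as $\xi\downarrow0$. Since $r\ge2$, this implies $a/\xi\le C(1+D_a(\xi))$. Then (4) and (11) give
$$V_{k+1}\le V_k+C(1+V_k)\,t_k\big(G_k^2+\|x_N^k\|^{1+\nu}\big).$$
By (8) and (10), $V_k$ has a finite limit.

With $x^*=\bar x$, this shows that the entries of $x_B^k$ are bounded away from zero. We may therefore take $x^*$ to be an accumulation point. For that choice the limit of $V_k$ is zero, so $x^k\to x^*$. □

## 3 Nonconvergent Iterates

### 3.1 *Introduction*

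By a classical theorem of Ostrowski, Theorem 2.1 forces the accumulation set of $\{x^k\}$ to be a *continuum*, that is, nonempty, compact and connected. We shall realize an arbitrary one.

Fix a continuum $K\subset\mathbb R^{n'}_{++}$ and a compact box $Q\subset\mathbb R^{n'}_{++}$ with $K\subset\operatorname{int}Q$. Any two points of $K$ can be joined by a finite chain in $K$ with arbitrarily short links. By visiting finer and finer finite nets, we obtain for each $\eta>0$ a sequence $\{\kappa^l\}_{l\ge0}\subset K$ such that
$$\|\kappa^{l+1}-\kappa^l\|\le\eta,\qquad \kappa^{l+1}-\kappa^l\to0,\qquad\{\kappa^l\}\text{ has accumulation set }K.\tag{12}$$

We need two known tools, whose proofs we include. The first uses smooth maxima, as in [13], and will provide Assumption 4.

**Lemma 3.1** *Let $f$ be convex and of class $C^{1,\nu}$, or $C^\infty$, on $\{\|x\|<3R\}$. Then some coercive convex function on $\mathbb R^n$ of the same class agrees with $f$ on $\{\|x\|\le R\}$.*

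*Proof* Let $g(x)=L(\|x\|^2-2R^2)$. For large $L$, we have $g\le f-1$ when $\|x\|\le R$, and $g\ge f+1$ when $3R/2\le\|x\|\le2R$. Let $\vartheta$ be smooth and convex with $\vartheta(t)=|t|$ for $|t|\ge1$. The function $(a,a')\mapsto\frac12(a+a'+\vartheta(a-a'))$ is convex and nondecreasing in each argument. Take its value at $(f(x),g(x))$ for $\|x\|<2R$, and take $g(x)$ for $\|x\|>3R/2$. The two definitions agree on the overlap, and convexity is a local property. □

The second is a form of the convex extension theorem of Azagra, Le Gruyer and Mudarra [14].

**Lemma 3.2** *Let $0<\nu\le1$ and $p=1+1/\nu$. Suppose that points $\xi^k$, vectors $g^k$ and numbers $F_k$ satisfy*
$$E_{jk}:=F_j-F_k-(g^k)^T(\xi^j-\xi^k)\ge c\|g^j-g^k\|^p\quad\text{for all }j,k.\tag{13}$$
*Then some convex $F\in C^{1,\nu}$, defined on the whole space, has $\nabla F(\xi^k)=g^k$ for all $k$.*

*Proof* Put $\ell_k(\xi)=F_k+(g^k)^T(\xi-\xi^k)$ and $U_k(\xi)=\ell_k(\xi)+L\|\xi-\xi^k\|^{1+\nu}$. For large $L$, Young's inequality gives
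$$U_j(\xi)-\ell_k(\xi)=E_{jk}+(g^j-g^k)^T(\xi-\xi^j)+L\|\xi-\xi^j\|^{1+\nu}\ge0 .$$
Hence the convex envelope $F$ of $\inf_jU_j$ satisfies $\ell_k\le F\le U_k$.

All the $U_j$ satisfy $U(\xi+e)+U(\xi-e)-2U(\xi)\le C\|e\|^{1+\nu}$ with the same $C$. Translating all points of a convex combination by $\pm e$ shows that $F$ does too. So every subgradient $g$ at $\xi$ satisfies
$$0\le F(\xi+e)-F(\xi)-g^Te\le C\|e\|^{1+\nu}.$$
Thus $F$ is differentiable, and $\nabla F(\xi^k)=g^k$. Bounding $F(\xi'+e)$ from below at $\xi'$ and from above at $\xi$ gives $(\nabla F(\xi')-\nabla F(\xi))^Te\le C\|e\|^{1+\nu}$ whenever $\|e\|=\|\xi'-\xi\|$. This is the Hölder condition. □

### 3.2 *Rotation around the Solution Set*

Two variables will follow a square spiral with steps parallel to the axes, a pattern also used in [12]. Here the spiral shrinks to a point at the rate $k^{-1/2}$, which is just slow enough for other variables to wander.

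**Proposition 3.3** *Fix $\beta>0$ and $\delta\in(0,1)$, and consider the cases*

(I) $r\ge1$ *and* $\nu=1/3$;

(II) $r>2$ *and* $\nu=(r-1)/(r+1)$.

*In each case there are a problem with $f\in C^{1,\nu}$ and a starting point, satisfying Assumptions 1–4, for which the GPAS sequence has accumulation set $\{\bar v\}\times K$, with $\bar v\in\mathbb R^7$. All these accumulation points are strictly complementary. In case* (I) *they are positive.*

*Proof* Set $(\iota,\sigma)=(0,1)$ in case (I) and $(\iota,\sigma)=(1,-1)$ in case (II). The exponent $p=1+1/\nu$ equals $4$ and $2r/(r-1)$, respectively, so $2<p\le4$.

*Step 1: the constraints.* Take $x_1+x_2=x_3+x_4=x_5+x_6=2$ in $\mathbb R^{7+n'}$. Assumptions 1–3 hold. Write
$$x=(1+u_1,\,1-u_1,\,1+u_2,\,1-u_2,\,1+w,\,1-w,\,v,\,z),\qquad\xi=(u,w,v,z).$$
We seek $f(x)=F(\xi)$, where $\xi$ is extended linearly to all $x$ by $u_1=(x_1-x_2)/2$, and likewise for $u_2$ and $w$.

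The GPAS direction minimizes $\frac12d^TX^{-r}d-\nabla f(x)^Td$ over $\ker A$. In the coordinates $\xi$, it is therefore
$$\Big(\frac{\partial_{u_1}F}{\omega(u_1)},\ \frac{\partial_{u_2}F}{\omega(u_2)},\ \frac{\partial_wF}{\omega(w)},\ v^r\partial_vF,\ Z^r\nabla_zF\Big),\qquad\omega(a)=(1+a)^{-r}+(1-a)^{-r},\tag{14}$$
where $Z=\operatorname{diag}(z)$. The function $\omega$ is even, and increasing on $[0,1)$.

For $k\ge k_0$ we shall prescribe steps $t_k$, points $\xi^k$ and gradients
$$g^k=(\pi_ke_k,\ \sigma^kq_k,\ \iota,\ \zeta^k),\qquad e_k=\big(\cos\tfrac{k\pi}2,\ \sin\tfrac{k\pi}2\big).$$
They will be such that $\xi^k-\xi^{k+1}$ is $t_k$ times the direction (14). We fix $k_0$ first, then a small $\eta$, then a small $\varepsilon$. Constants do not depend on a parameter that has not yet been fixed.

*Step 2: the spiral.* Put
$$a_k=k^{-1/2},\qquad\rho_k=\frac{a_k+a_{k+2}}{1+a_k},\qquad t_k=\frac{\delta-\rho_k}{\beta},\qquad\pi_k=\frac{\omega(a_k)(a_k+a_{k+2})}{t_k}.$$
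Since $a_{k+2}=a_k(1+2a_k^2)^{-1/2}$, we can write $\rho_k=\rho(a_k)$ and $\pi_k=\Phi'(a_k)$, with $\rho$ and $\Phi$ analytic at $0$ and
$$\rho(0)=\Phi(0)=\Phi'(0)=0,\qquad\rho'(0)=2,\qquad\Phi''(0)=4\beta/\delta .$$
Fix $k_0\ge4$ so large that $\rho'\ge1$, $\rho\le\delta/2$ and $\Phi''\ge c$ on $[0,a_{k_0}]$. Then $\rho_k\ge a_k$, and $t_k$ increases within $[\delta/(2\beta),\delta/\beta]$.

Define $u^k=a_ke_k+a_{k+1}e_{k+1}$. Then $u^k-u^{k+1}=(a_k+a_{k+2})e_k$, in agreement with (14).

*Step 3: the variables $w$ and $v$.* For $0<\eta\le1/2$, put
$$\gamma_k=\eta k^{-p/4},\qquad w_k=\sigma^k\gamma_k,\qquad q_k=\frac{\omega(\gamma_k)(\gamma_k-\sigma\gamma_{k+1})}{t_k}.$$
This agrees with (14). The numbers $q_k$ decrease to zero, so there is a convex differentiable $\Psi$ with $\Psi'(\gamma_k)=q_k$. Also $\gamma_k=\eta a_k^{p/2}$ and $\gamma_{k+1}=\gamma_k(1+a_k^2)^{-p/4}$. As $p>2$, $q_k$ is a $C^1$ function of $a_k\in[0,a_{k_0}]$. Hence
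$$|q_j-q_k|\le C|a_j-a_k|.\tag{15}$$

In case (I), let $v_k=1$. In case (II), let $v_{k_0}^{1-r}=k_0\delta/(2\beta)$ and $v_{k+1}=v_k-t_kv_k^r$. As long as $t_kv_k^{r-1}\le1/2$, the increment of $v_k^{1-r}$ lies between $(r-1)t_k\ge\delta/(2\beta)$ and $C$. By induction, in case (II),
$$\frac{k\delta}{2\beta}\le v_k^{1-r}\le Ck,\qquad t_kv_k^{r-1}\le\frac2k\le a_k .\tag{16}$$

The contribution of $w$ and $v$ to $(g^{k+1})^T(\xi^{k+1}-\xi^k)$ is
$$q_{k+1}(\gamma_{k+1}-\sigma\gamma_k)-\iota t_kv_k^r .\tag{17}$$
In case (I) this is negative. In case (II) it is at most $(C\eta^2-c)k^{-p/2}$, by (16) and $p/2=r/(r-1)$. Fix $\eta$ so that (17) is negative for all $k$.

*Step 4: the drift.* Let $k_l=2^lk_0$. For controls $\theta^l\in[-1,1]^{n'}$, define
$$\zeta^k=\varepsilon\,\frac{(k-k_l)(2k_l-k)}{k_l^3}\,\theta^l\quad(k_l\le k\le2k_l),\qquad z^{k+1}=z^k-t_kZ_k^r\zeta^k .$$
The vector $\zeta^k$ vanishes at the ends of each block. Uniformly in the controls,
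$$\|\zeta^k\|\le C\varepsilon/k,\qquad\|\zeta^{k+1}-\zeta^k\|\le C\varepsilon/k^2,\qquad\zeta_i^k\zeta_i^{k+1}\ge0 .\tag{18}$$

The factors $(k-k_l)(2k_l-k)/k_l^3$ of one block have a sum between $1/8$ and $1/6$. So, if $z^{k_l}\in K$ and $\varepsilon$ is small, the whole block stays in $Q$ for every control. The displacement $z_i^{2k_l}-z_i^{k_l}$ is a continuous function of $\theta_i^l$ alone. It is at least $c\varepsilon$ at $\theta_i^l=-1$ and at most $-c\varepsilon$ at $\theta_i^l=1$.

Take a sequence (12) with links of length at most $c\varepsilon$, and let $z^{k_0}=\kappa^0$. By the intermediate value theorem, the controls can be chosen so that $z^{k_l}=\kappa^l$ for all $l$. Each coordinate is monotone within each block, so $\{z^k\}$ has accumulation set $K$.

Define
$$H_k=\sum_{i\ge k}(\zeta^i)^T(z^i-z^{i+1}),\qquad E^z_{jk}=H_j-H_k-(\zeta^k)^T(z^j-z^k).$$
We claim that
$$\|\zeta^j-\zeta^k\|\le C|a_j-a_k|,\qquad|E^z_{jk}|\le C\varepsilon(a_j-a_k)^2 .\tag{19}$$
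The first bound follows from (18), since $k^{-2}\le C(a_k-a_{k+1})$. For the second, call $j$ and $k$ *close* if $1/2\le j/k\le2$. In that case (18) gives
$$|E^z_{jk}|=\Big|\sum_{\min(j,k)\le i<\max(j,k)}(\zeta^i-\zeta^k)^T(z^{i+1}-z^i)\Big|\le C\varepsilon\frac{(j-k)^2}{k^3}\le C\varepsilon(a_j-a_k)^2 .$$
Otherwise $(a_j-a_k)^2\ge c/\min(j,k)$, while each of the three terms of $E^z_{jk}$ has absolute value at most $C\varepsilon/\min(j,k)$. This proves (19).

*Step 5: interpolation.* Let $F_k=\Phi(a_k)+\Psi(\gamma_k)+\iota v_k+H_k$. Direct substitution gives
$$
\begin{aligned}
E_{jk}={}&\big[\Phi(a_j)-\Phi(a_k)-\pi_k(a_j-a_k)\big]+\big[\Psi(\gamma_j)-\Psi(\gamma_k)-q_k(\gamma_j-\gamma_k)\big]\\
&+\pi_k(a_j-e_k^Tu^j)+q_k\gamma_j(1-\sigma^{j-k})+E^z_{jk}.
\end{aligned}
$$
The first bracket is at least $c(a_j-a_k)^2$, and the second is nonnegative. Fix $\varepsilon$ so small that Step 4 applies, that $t_k(z_i^k)^{r-1}|\zeta_i^k|\le a_k$, and that, by (19),
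$$E_{jk}\ge c(a_j-a_k)^2+\pi_k(a_j-e_k^Tu^j)+q_k\gamma_j(1-\sigma^{j-k}).\tag{20}$$
All three terms are nonnegative, because $e_k^Tu^j\in\{\pm a_j,\pm a_{j+1}\}$.

We verify (13). If $j\equiv k\pmod4$, then (15) and (19) give $\|g^j-g^k\|\le C|a_j-a_k|$, and the first term of (20) suffices because $p\ge2$. For the other pairs we use $\|g^j-g^k\|\le C\max(a_j,a_k)$.

- If $j$ and $k$ are not close, the first term is at least $c\max(a_j,a_k)^2$.
- If they are close and $j-k\equiv2\pmod4$, the second term is $2\pi_ka_j\ge ca_k^2$.
- If they are close and $j-k$ is odd, the second term is at least $\pi_k(a_j-a_{j+1})\ge ca_k^4$. This settles case (I). In case (II), the third term is $2q_k\gamma_j\ge ca_k^p$.

Thus (13) holds, and Lemma 3.2 supplies $F$. By Lemma 3.1 we make $f$ coercive without changing it on a neighbourhood of the closure of $\{x^k\}$.

*Step 6: the line search.* The direction at $x^k$ is $d^k=(x^k-x^{k+1})/t_k$. Hence $t_k\mu_k$ is the largest of the relative decreases $1-x_i^{k+1}/x_i^k$.

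Among the first four variables exactly one decreases, from $1+a_k$ to $1-a_{k+2}$. Its relative decrease is $\rho_k$. Those of the other variables are at most $a_k\le\rho_k$, by $2\gamma_k\le a_k$, (16) and the choice of $\varepsilon$. Therefore
$$\alpha_k=\frac{\delta}{\beta+\rho_k/t_k}=t_k .$$

Next, $(g^{k+1})^T(\xi^{k+1}-\xi^k)<0$. Indeed, the contribution of $u$ vanishes since $e_{k+1}\perp e_k$, the contribution (17) is negative, and that of $z$ is nonpositive by (18). By convexity, $t\mapsto f(x^k-td^k)$ is strictly decreasing on $[0,\alpha_k]$. So GPAS, started at $x^{k_0}$, generates exactly the prescribed sequence.

Its accumulation set is $\{(1,1,1,1,1,1,1-\iota)\}\times K$. On this set, by continuity, $\nabla f$ is $\iota$ times the seventh unit vector. This gives strict complementarity. □

### 3.3 *Drift along the Boundary*

The remaining examples have no equality constraints. As in [11], the minimizer of the objective on a hyperplane oscillates as the hyperplane approaches the solution set.

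Join the points (12) on the intervals $[l,l+1]$ by means of one fixed smooth transition function, and extend by a constant to the left of $0$. This gives a $C^\infty$ curve $\Gamma:\mathbb R\to Q$ with bounded derivatives of each order. As $\tau\to\infty$, $\Gamma'(\tau)\to0$ and $\Gamma(\tau)$ has accumulation set $K$.

Fix $R$ larger than the norm of every point of $[0,2]^2\times Q$. Define
$$\phi_\nu(v,z)=v^{1+\nu}\big(1+\varepsilon\|z-\Gamma(-\log v)\|^2\big),\qquad\Theta(a)=\int_0^ae^{-1/\tau}\,d\tau$$
for $v>0$ and $a>0$, and extend both functions by zero.

**Lemma 3.4** *Let $0<\nu\le1$ and let $\varepsilon>0$ be small. On $\mathbb R\times\{\|z\|<3R\}$, the function $\phi_\nu$ is convex and $C^{1,\nu}$, and $\Theta\circ\phi_1$ is convex and $C^\infty$. On this set, for $v>0$,*
$$v^{1+\nu}\le\phi_\nu\le2v^{1+\nu},\qquad v^\nu\le\partial_v\phi_\nu\le3v^\nu .\tag{21}$$

*Proof* Uniformly for $v>0$ and $\|z\|<3R$,
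$$
\begin{aligned}
\partial_v\phi_\nu&=v^\nu\big(1+\nu+O(\varepsilon)\big),&\partial_v^2\phi_\nu&=v^{\nu-1}\big(\nu(1+\nu)+O(\varepsilon)\big),\\
\partial_v\nabla_z\phi_\nu&=v^\nu O(\varepsilon),&\nabla_z^2\phi_\nu&=2\varepsilon v^{1+\nu}I .
\end{aligned}
$$
This and the definition give (21). The Schur complement of the $z$-block of the Hessian is $v^{\nu-1}(\nu(1+\nu)+O(\varepsilon))>0$. So $\phi_\nu$ is convex on each side of $v=0$. It is $C^1$ across $v=0$, hence convex. Integrating the bounds on the second derivatives shows that $\phi_\nu\in C^{1,\nu}$.

The function $\Theta$ is convex and nondecreasing, so $\Theta\circ\phi_1$ is convex. As $v\downarrow0$, each derivative of $\phi_1$ grows at most like a power of $1/v$. Each derivative of $\Theta$, evaluated at $\phi_1\le2v^2$, vanishes faster than every power of $v$. Hence $\Theta\circ\phi_1$ is $C^\infty$. □

The next lemma gives conditions under which the variable $z$ follows $\Gamma$.

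**Lemma 3.5** *Let $\tau_k\to\infty$ have bounded increments. Let $z^0\in Q$ and*
$$z_i^{k+1}=z_i^k-\lambda_i^k\big(z_i^k-\Gamma_i(\tau_k)\big),\qquad0\le\lambda_i^k\le1 .\tag{22}$$
*Suppose that for each $L>0$ there is $C_L$ such that every large $k$ admits $j<k$ with*
$$\max_{j\le l\le k}|\tau_l-\tau_k|\le C_L,\qquad\min_i\sum_{l=j}^{k-1}\lambda_i^l\ge L .$$
*Then $\{z^k\}$ has accumulation set $K$.*

*Proof* All $z^k$ lie in $Q$. The number $z_i^k$ is a convex combination of $z_i^j$ and the values $\Gamma_i(\tau_l)$, $j\le l<k$. The weight of $z_i^j$ is at most $e^{-L}$. Since $\Gamma'\to0$,
$$\limsup_k|z_i^k-\Gamma_i(\tau_k)|\le e^{-L}\operatorname{diam}Q .$$
As $L$ is arbitrary, $z^k-\Gamma(\tau_k)\to0$. The increments of $\tau_k$ are bounded and $\Gamma'\to0$, so $\{\Gamma(\tau_k)\}$ has accumulation set $K$. □

**Proposition 3.6** *Fix $\beta>0$ and $\delta\in(0,1)$. Consider the following objectives on the nonnegative orthant, extended by Lemma 3.1:*

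(a) $f(v,z)=v+\phi_\nu(v,z)$, *with* $0<\nu\le1$ *and* $r\ge2+\nu$;

(b) $f(v,z)=\Theta(\phi_1(v,z))$, *with* $r\ge2$;

(c) $f(w,x_2,z)=w+\dfrac{w^2}{4R+x_2}+\Theta(\phi_1(x_2-1,z))$, *with* $r\ge3$.

*They are convex, of class $C^{1,\nu}$ in* (a) *and $C^\infty$ in* (b) *and* (c). *For suitable starting points, every GPAS sequence has accumulation set $\{0\}\times K$ in* (a) *and* (b), *and $\{(0,1)\}\times K$ in* (c). *In* (a) *and* (c) *these points are strictly complementary.*

*Proof* Convexity and smoothness follow from Lemmas 3.1 and 3.4. At the stated points, $\nabla f$ is the first unit vector in (a) and (c), and zero in (b). So these points are optimal, $f^*=0$, and strict complementarity holds in (a) and (c).

In (c), write $v=x_2-1$. Start with $z^0\in Q$ and a small $v_0\in(0,1/2)$. While $0<v_k\le2v_0$, $z^k\in Q$ and, in (c), $w_k\le1$, the update of $z$ has the form (22) with
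$$\tau_k=-\log v_k,\qquad\lambda_i^k=2\varepsilon t_k\chi_kv_k^{1+\nu}(z_i^k)^r .$$
Here $\chi_k=1$ in (a). In (b) and (c), $\nu=1$ and $\chi_k=\exp(-1/\phi_1(v_k,z^k))$. For small $v_0$ we have $\lambda_i^k\le1$, so $z^{k+1}\in Q$.

*Parts* (a) *and* (b). The sequence $v_k$ is positive and nonincreasing. By Theorem 2.1 it tends to zero. By (2), the increments of $\tau_k$ are bounded, and
$$0\le\tau_{k+1}-\tau_k\le C\Big(1-\frac{v_{k+1}}{v_k}\Big)=Ct_kv_k^{r-1}\partial_vf(x^k).$$
The right side is at most $Ct_kv_k^{r-1}$ in (a), and at most $Ct_k\chi_kv_k^r$ in (b). In both cases the hypothesis on $r$ gives $\tau_{k+1}-\tau_k\le C_0\lambda_i^k$, for some constant $C_0$ and all $i$. Lemma 3.5 applies, with $j$ the last index such that $\tau_j\le\tau_k-C_0L$.

*Part* (c). The sequence $w_k$ is nonincreasing, and $v_{k+1}=v_k+P_k-J_k$, where
$$P_k=t_k(1+v_k)^r\frac{w_k^2}{(4R+1+v_k)^2},\qquad J_k=t_k(1+v_k)^r\chi_k\,\partial_v\phi_1(v_k,z^k).$$
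Take $v_0$ so small that $J_k\le v_k/2$ whenever $0<v_k\le2v_0$. Then take $w_0\in(0,1]$ so small that $P_k\le v_0$ in this range, and $P_k\le J_k$ whenever $v_0\le v_k\le2v_0$. Both choices are possible by (21). By induction, $0<v_k\le2v_0$ for all $k$.

The steps are bounded away from zero. Indeed, if $t_k<\alpha_k$, then $\nabla f(x^{k+1})^Td^k\le0$. As $\nabla f$ is Lipschitz on bounded sets,
$$0<G_k^2\le\big(\nabla f(x^k)-\nabla f(x^{k+1})\big)^Td^k\le Ct_kG_k^2 .$$
Since $1\le\partial_wf(x^k)\le C$, (5) gives $ck\le w_k^{1-r}\le Ck$ for $k\ge1$. With (21), we obtain
$$ck^{-2/(r-1)}\le P_k\le Ck^{-2/(r-1)},\qquad ce^{-1/v_k^2}v_k\le J_k\le Ce^{-1/(2v_k^2)}v_k .\tag{23}$$
In particular $P_k\ge c/k$, because $r\ge3$.

Put $\ell_k=(\log k)^{-1/2}$. We claim that
$$c\ell_k\le v_k\le C\ell_k\qquad(k\ge2).\tag{24}$$
It suffices to consider large $k$. If $v_k\le\ell_k/2$, then $J_k\le Ck^{-2}\le P_k$, so $v_{k+1}\ge v_k$. Otherwise $v_{k+1}\ge v_k/2\ge\ell_k/4$. Hence $v_{k+1}/\ell_{k+1}\ge\min\{v_k/\ell_k,1/4\}$, which proves the lower bound.

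If $v_k\ge\sqrt r\,\ell_k$, then (23) gives $J_k\ge ck^{-1/r}v_k\ge2P_k$. Thus
$$\frac{v_{k+1}}{v_k}\le1-ck^{-1/r}\le1-\frac1k\le\frac{\ell_{k+1}}{\ell_k}.$$
Otherwise $v_{k+1}\le\sqrt r\,\ell_k+P_k\le2\sqrt r\,\ell_{k+1}$. This proves the upper bound.

By (24), $\tau_k=\frac12\log\log k+O(1)$. So $\tau_k\to\infty$ with bounded increments, and for $j=\lceil\sqrt k\,\rceil$ we have $\max_{j\le l\le k}|\tau_l-\tau_k|\le C$. Moreover $\lambda_i^l\ge cv_lJ_l$ by (21). Consequently
$$\sum_{l=j}^{k-1}\lambda_i^l\ge c\ell_k\sum_{l=j}^{k-1}J_l=c\ell_k\Big(v_j-v_k+\sum_{l=j}^{k-1}P_l\Big)\ge c\ell_k(c\log k-1)\to\infty .$$
Lemma 3.5 completes the proof. □

## 4 Resulting Thresholds

The preceding propositions combine into the main theorem.

**Theorem 4.1** *Fix $r\ge1$, $\beta>0$, $\delta\in(0,1)$ and $\nu\in(0,1]$. Consider the problems* (P) *with convex $f\in C^{1,\nu}$, and the starting points, that satisfy Assumptions 1–4.*

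(a) *Every GPAS sequence converges on every such problem if and only if $r<2$ and $\nu>1/3$.*

(b) *Every GPAS sequence converges on every such problem having a strictly complementary solution if and only if $\nu>\nu^*(r)$, with $\nu^*$ given by* (1).

(c) *Suppose that the condition in* (a), *or in* (b), *fails. For every continuum $K\subset\mathbb R^{n'}_{++}$, some problem of the corresponding class has a GPAS sequence with accumulation set $\{\bar v\}\times K$, where $\bar v$ has at most seven entries. The objective can be taken $C^\infty$ if $r\ge2$ in* (a), *and if $r\ge3$ in* (b).

*Proof* Sufficiency follows from Propositions 2.3 and 2.5. It remains to prove (c), which gives necessity when $K$ is a segment.

The classes $C^{1,\nu}$ shrink as $\nu$ grows. Hence Proposition 3.3(I) covers $\nu\le1/3$ in both parts. In part (a), Proposition 3.6(b) covers $r\ge2$ with a $C^\infty$ objective.

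In part (b), let $1/3<\nu\le\nu^*(r)$. If $\nu\le(r-1)/(r+1)$, then $r>2$ and Proposition 3.3(II) applies. Otherwise $\nu\le r-2$ and Proposition 3.6(a) applies. Proposition 3.6(c) supplies the $C^\infty$ objective for $r\ge3$. □

Table 1 displays the theorem by ranges of $r$.

**Table 1.** Exact condition on $\nu$ for guaranteed convergence of the iterates under Assumptions 1–4.

| Range of $r$ | All problems | With a strictly complementary solution |
|---|---|---|
| $1\le r<2$ | $\nu>1/3$ | $\nu>1/3$ |
| $2\le r\le1+\sqrt2$ | can fail for $C^\infty$ | $\nu>(r-1)/(r+1)$ |
| $1+\sqrt2\le r<3$ | can fail for $C^\infty$ | $\nu>r-2$ |
| $r\ge3$ | can fail for $C^\infty$ | can fail for $C^\infty$ |

## 5 Conclusions and Open Questions

Under Assumptions 1–4, the weak convergence theorem of [1] improves to convergence of the iterates exactly in the regions of Table 1. For Lipschitz gradients, the critical parameter is $r=2$ in general and $r=3$ under strict complementarity. For merely differentiable objectives, as in [1], convergence can fail for every $r\ge1$, and the accumulation set can have the shape of any Euclidean continuum.

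We have not addressed the following questions:

- whether the failure in Proposition 3.3, which is built for one starting point, can occur on an open set of starting points;
- what the thresholds are in very low dimensions, since that construction uses at least eight variables;
- how they change when the exact line search is replaced by an Armijo rule.
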